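\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title[Risk Sensitive Growth with Regime Switching]{A Short Proof of the Optimality Theorem for Risk Sensitive Growth with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Goswami, Rana and Siu on the optimality equation and the optimal stationary policy in a regime switching growth model with risk sensitive preferences and unbounded utility. Discarding the large outputs changes the certainty equivalent of a non-decreasing function by at most a constant. Hence two solutions differ by a bounded amount, and discounting makes them equal. This one comparison gives continuity, uniqueness and optimality. It replaces the association inequality, the weighted contraction and the fixed point theorem of the earlier proofs, and it needs no moment of the shocks. One clause of the original statement, the strict concavity of the continuation value, can fail. We find exactly when it holds.
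\end{abstract}

\maketitle

\noindent{\bf Key words:} Growth models, Regime switching, Risk sensitive preferences, Optimality equation, Comparison principle\\
\noindent{\bf AMSC:} 91B62, 90C39, 90C40

\section{Introduction}

\noindent The stochastic growth model of Brock and Mirman \cite{bm} describes an agent who repeatedly divides an income between consumption and investment. We are concerned with the version studied by Goswami, Rana and Siu \cite{grs}. There the output depends on an i.i.d.\ shock and on a finite Markov chain of regimes, the agent has the recursive risk sensitive preferences of \cite{hs}, and neither utility nor production need be bounded. The main result, \cite[Theorem 4.1]{grs}, identifies the value function as the unique solution of the optimality equation in a class of concave functions and provides a monotone optimal stationary policy. Our purpose is to reach this result by a shorter and more elementary route.\\

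\noindent The proof in \cite{grs} extends that of B\"auerle and Ja\'skiewicz \cite{bj} for a single regime. Both combine Chebyshev's association inequality with Jensen's inequality to make the dynamic programming operator a contraction in a weighted norm. They use the maximum theorem for continuity and the Banach fixed point theorem for existence and uniqueness. Optimality of the policy then takes a separate iteration of the association inequality. Later treatments of related models also rest on contractions. Ma, Stachurski and Toda \cite{mst} contract a transformed operator. Ma, Stachurski and Wu \cite{msw} study savings with finitely many income states, where the growth of the weight is bounded along every path. No such bound is available in the present model.\\

\noindent Our observation is that a contraction estimate is more than one needs. An estimate with an additive constant error suffices, and it is easy to obtain. By Markov's inequality, the output is moderate with probability at least some $q>0$. The moderate outputs are the ones which a risk sensitive agent weights most heavily, so ignoring all the others costs at most $\gamma^{-1}\ln(1/q)$, where $\gamma$ is the risk sensitivity. It follows that a subsolution exceeds a non-decreasing supersolution by a bounded amount only, and discounting removes a bounded excess. We construct a solution as an increasing limit. Its continuity, its uniqueness and the optimality of its policy are then three applications of this comparison.\\

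\noindent Several ingredients are borrowed. The idea of exploiting the monotonicity of the value function and of the weight is due to \cite{bj}. All that remains of the association inequality here is the fact that the mean of the largest values of a function is at least its overall mean. Restricting an exponential expectation to a set whose probability is bounded below appears in Christensen's study \cite{c} of truncated, uncontrolled recursions. The removal of a bounded excess is Blackwell's argument \cite{b}. Monotone iteration is classical (see, for example, \cite{k}). The exchange argument for monotone policies is standard \cite{t}, and a version of it is used in \cite{grs}. No result of these papers is assumed below.\\

\noindent Strict concavity needs some care. The statement in \cite{grs} includes the strict concavity of the continuation value $\widehat V$. This clause is false when production saturates, and we replace it by a necessary and sufficient condition. Every other assertion is proved as stated, under a weaker growth assumption. This includes the strict concavity of the value function itself, for which the one-step argument of \cite{bj,grs} is not sufficient. Our references to these two papers are to their arXiv versions.\\

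\noindent Section 2 lists the assumptions and Section 3 sets up the optimization problem. The theorem and its whole proof are in Section 4. Section 5 gives examples which explain the form of the statement, and Section 6 concludes.

\section{Growth and Consumption Model}

\noindent Write $\Rp=[0,\infty)$. At time $k$ the agent observes an income $x_k\in\Rp$ and a regime $\theta_k$ in a finite set $\cS$, invests $y_k\in[0,x_k]$ and consumes the remainder. The next income is
$$x_{k+1}=f(\theta_k,y_k,\xi_k).$$
The regimes form a Markov chain with transition matrix $(p_{\theta\theta'})$. The shocks $\xi_k$ are i.i.d.\ with law $\nu$ on $\Rp$ and are independent of the regimes. We fix a discount factor $\beta\in(0,1)$, a risk sensitivity $\gamma>0$, and a continuous weight $w:\Rp\times\cS\to[1,\infty)$ which is non-decreasing in its first variable. The assumptions of \cite{grs} on $f:\cS\times\Rp\times\Rp\to\Rp$ and on the utility $u:\Rp\to\Rp$ are as follows.
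\begin{enumerate}
\item[(F1)] Each $f(\theta,\cdot,z)$ is continuous, concave and non-decreasing, and each $f(\theta,y,\cdot)$ is Borel.
\item[(U1)] $u$ is increasing, strictly concave and continuous at zero, with $u(0)=0$.
\item[(U2)] There is $d>0$ with $u(x)\le d\,w(x,\theta)$ for all $x$ and $\theta$.
\item[(F2)] There is $\alpha\in(0,1/\beta)$ such that
$$\int w(f(\theta,y,z),\theta')\,\nu(dz)\le\alpha\,w(x,\theta)\qquad\text{for all }0\le y\le x\text{ and }\theta,\theta'\in\cS.$$
\end{enumerate}
We shall use only the following consequence of (F2).
\begin{enumerate}
\item[(F2$'$)] There are $\bar\alpha\in(0,1/\beta)$ and $q\in(0,1]$ such that
$$\nu\{z:\ w(f(\theta,y,z),\theta')\le\bar\alpha\,w(x,\theta)\}\ge q\qquad\text{for all }0\le y\le x\text{ and }\theta,\theta'\in\cS.$$
\end{enumerate}
Under (F2), Markov's inequality gives (F2$'$) for any $\bar\alpha\in(\alpha,1/\beta)$, with $q=1-\alpha/\bar\alpha$.\\

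\noindent For a function on $\Rp\times\cS$, monotonicity, continuity and concavity always refer to the first variable. Let $\cC$ be the set of continuous, non-decreasing, concave functions $v:\Rp\times\cS\to\Rp$, and let
$$\cB:=\{v\in\cC:\ v\le Cw\text{ for some constant }C\}.$$
Recall that a continuous midpoint concave function is concave. Recall also that a concave function is affine on $[x,x']$ exactly when its value at the midpoint is the average of its values at $x$ and $x'$. We allow $x=x'$.

\section{The Optimization Problem}

\noindent Let $P_\theta$ be the probability measure $\nu(dz)\,p_{\theta\theta'}$ on pairs $(z,\theta')$, and let $E_\theta$ be its expectation. The certainty equivalent of a Borel function $X=X(z,\theta')$ with values in $\Rp$ is
$$\rho_\theta(X):=-\frac1\gamma\ln E_\theta\,e^{-\gamma X}.$$
Since $0<e^{-\gamma X}\le1$, it always belongs to $\Rp$. We need three properties. The first is clear from the definition, the second is bounded convergence, and the third is the Cauchy--Schwarz inequality.
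\begin{enumerate}
\item[(R1)] $\rho_\theta(X+t)=\rho_\theta(X)+t$ for constants $t\ge0$. If $X\le Y$, then $\rho_\theta(X)\le\rho_\theta(Y)$, with equality only if $X=Y$ $P_\theta$-a.s.
\item[(R2)] If $X_n\to X$ pointwise, then $\rho_\theta(X_n)\to\rho_\theta(X)$.
\item[(R3)] $\rho_\theta\big(\frac12(X+Y)\big)\ge\frac12\big(\rho_\theta(X)+\rho_\theta(Y)\big)$.
\end{enumerate}

\noindent A policy $\pi=(\pi_k)_{k\ge1}$ assigns to each history $h_k=(x_1,\theta_1,y_1,\dots,x_k,\theta_k)$ an investment $y_k=\pi_k(h_k)\in[0,x_k]$, in a Borel manner. The set of policies is $\Pi$. For a Borel function $v\ge0$ of $h_{k+1}$, put
$$(L_{\pi_k}v)(h_k):=u(x_k-y_k)+\beta\rho_{\theta_k}\big(v(h_k,y_k,f(\theta_k,y_k,z),\theta')\big),\qquad y_k=\pi_k(h_k).$$
This is again Borel, since (F1) makes $f$ jointly Borel. The utilities of $\pi$ over $T$ periods and over the infinite horizon are
$$J_T(x,\theta,\pi):=(L_{\pi_1}\cdots L_{\pi_T}0)(x,\theta),\qquad J(x,\theta,\pi):=\lim_{T\to\infty}J_T(x,\theta,\pi).$$
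The operators are monotone and $L_{\pi_{T+1}}0\ge0$, so $J_T\le J_{T+1}$ and the limit exists in $[0,\infty]$.\\

\noindent{\it The problem statement.} The agent maximizes $J(x,\theta,\pi)$ over $\pi\in\Pi$.\\

\noindent Let $\Phi$ be the set of Borel maps $\phi$ on $\Rp\times\cS$ with $\phi(x,\theta)\in[0,x]$. We regard $\phi\in\Phi$ as the stationary policy $\pi_k(h_k)=\phi(x_k,\theta_k)$. For Borel $v:\Rp\times\cS\to\Rp$ define
\begin{align*}
\widehat v(y,\theta)&:=\rho_\theta\big(v(f(\theta,y,z),\theta')\big),\\
L_\phi v(x,\theta)&:=u(x-\phi(x,\theta))+\beta\widehat v(\phi(x,\theta),\theta),\\
Lv(x,\theta)&:=\sup_{y\in[0,x]}\big(u(x-y)+\beta\widehat v(y,\theta)\big).
\end{align*}
Then $J_T(\cdot,\cdot,\phi)=L_\phi^T0$. By (R1), each of the operators $M=L$ and $M=L_\phi$ is monotone and satisfies
\begin{equation}\label{shift}
M(v+t)=Mv+\beta t\qquad\text{for constants }t\ge0.
\end{equation}

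\section{Value Function and Optimal Stationary Policy}

\noindent The following is \cite[Theorem 4.1]{grs}, with a weaker hypothesis and with the clause on $\widehat V$ corrected.

\begin{thm}\label{main}
Assume (U1), (U2), (F1), and either (F2) or merely (F2$'$).
\begin{itemize}
\item[(a)] The optimality equation $V=LV$, that is,
$$V(x,\theta)=\sup_{y\in[0,x]}\Big(u(x-y)-\frac\beta\gamma\ln\sum_{\theta'\in\cS}p_{\theta\theta'}\int e^{-\gamma V(f(\theta,y,z),\theta')}\,\nu(dz)\Big),$$
has exactly one solution $V\in\cB$. Each $V(\cdot,\theta)$ is strictly concave.
\item[(b)] Exactly one $\phi^*\in\Phi$ satisfies $V=L_{\phi^*}V$. Both $\phi^*(x,\theta)$ and $c^*(x,\theta):=x-\phi^*(x,\theta)$ are continuous and non-decreasing in $x$. Each $\widehat V(\cdot,\theta)$ is continuous, non-decreasing and concave, and it is strictly concave if and only if
\begin{equation}\label{N}
\nu\{z:\ f(\theta,y,z)<f(\theta,y',z)\}>0\qquad\text{whenever }0\le y<y'.
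\end{equation}
\item[(c)] $V(x,\theta)=\sup_{\pi\in\Pi}J(x,\theta,\pi)=J(x,\theta,\phi^*)$ for all $x$ and $\theta$.
\end{itemize}
\end{thm}

\noindent We prepare the proof with three lemmas. The first is the comparison described in the introduction, and it is the only place where (F2$'$) enters. Put
$$r:=\bar\alpha\beta<1,\qquad K:=\frac\beta\gamma\ln\frac1q.$$

\begin{lem}\label{comp}
Let $M=L$, or $M=L_\phi$ with $\phi\in\Phi$. Let $g:\Rp\times\cS\to\Rp$ be non-decreasing.
\begin{itemize}
\item[(i)] $M(g+tw)\le Mg+rtw+K$ for every constant $t\ge0$.
\item[(ii)] Let $v$ be Borel, with $0\le v\le Cw$ for a constant $C$. If $v\le Mv$ and $Mg\le g$, then $v\le g$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Fix $0\le y\le x$ and $\theta,\theta'\in\cS$, and write
$$G(z)=e^{-\gamma g(f(\theta,y,z),\theta')},\qquad W(z)=w(f(\theta,y,z),\theta'),\qquad A=\{z:W(z)\le\bar\alpha w(x,\theta)\}.$$
By (F2$'$), $\nu(A)\ge q$. As $w$ is non-decreasing, every shock in $A$ yields a smaller output than every shock outside $A$. So every value of $G$ on $A$ is at least every value of $G$ off $A$, and the mean of $G$ over $A$ is at least its overall mean. Hence
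$$\int Ge^{-\gamma tW}d\nu\ \ge\ e^{-\gamma t\bar\alpha w(x,\theta)}\int_AG\,d\nu\ \ge\ q\,e^{-\gamma t\bar\alpha w(x,\theta)}\int G\,d\nu.$$
The factor in front of the last integral does not depend on $\theta'$. Multiplying by $p_{\theta\theta'}$, summing over $\theta'$ and applying $-\frac\beta\gamma\ln$, we get
$$\beta\,\widehat{(g+tw)}(y,\theta)\le\beta\,\widehat g(y,\theta)+rt\,w(x,\theta)+K.$$
This holds for every $y\in[0,x]$, which proves (i).

(ii) For all $n\ge0$ we have
$$v\le g+r^nCw+\frac K{1-\beta}.$$
This is clear for $n=0$. To pass from $n$ to $n+1$, apply $M$ and use \eqref{shift}, (i), $v\le Mv$ and $Mg\le g$. Letting $n\to\infty$ shows that $\delta:=\sup\,(v-g)^+$ is finite. Now $v\le Mv\le M(g+\delta)\le g+\beta\delta$. Thus $\delta\le\beta\delta$, and $\delta=0$.
\end{proof}

\noindent The other two lemmas are the usual one-period facts about concavity. We record their cases of equality as well.

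\begin{lem}\label{hat}
If $v\in\cC$, then $\widehat v\in\cC$. If moreover $\widehat v(\cdot,\theta)$ is affine on $[y,y']$, then $v(\cdot,\theta')$ is affine on $[f(\theta,y,z),f(\theta,y',z)]$ for $P_\theta$-almost every $(z,\theta')$.
\end{lem}

\begin{proof}
By (F1), (R1) and (R2), $\widehat v$ is non-decreasing and continuous. Put $\bar y=\frac12(y+y')$, $X=f(\theta,y,z)$ and $X'=f(\theta,y',z)$. Then
\begin{equation}\label{mid}
v(f(\theta,\bar y,z),\theta')\ge v\big(\tfrac12(X+X'),\theta'\big)\ge\tfrac12\big(v(X,\theta')+v(X',\theta')\big).
\end{equation}
By (R1) and (R3), $\widehat v(\bar y,\theta)\ge\frac12(\widehat v(y,\theta)+\widehat v(y',\theta))$, so $\widehat v$ is concave. If equality holds here, (R1) forces equality throughout \eqref{mid} $P_\theta$-a.s., which is the second assertion.
\end{proof}

\begin{lem}\label{split}
Let $v\in\cC$. The supremum defining $Lv(x,\theta)$ is attained at a single point $\phi(x,\theta)$. The functions $\phi$ and $c(x,\theta):=x-\phi(x,\theta)$ are continuous and non-decreasing. The function $Lv$ belongs to $\cC$ and is strictly increasing. If $Lv(\cdot,\theta)$ is affine on $[x,x']$, then $c(x,\theta)=c(x',\theta)$ and $\widehat v(\cdot,\theta)$ is affine on $[\phi(x,\theta),\phi(x',\theta)]$.
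\end{lem}

\begin{proof}
Fix $\theta$ and put $b=\beta\widehat v(\cdot,\theta)$, which is continuous and concave by Lemma \ref{hat}. Call $(a,y)\in\Rp^2$ a split of $x$ if $a+y=x$, and give it the value $u(a)+b(y)$. Since $u$ is continuous and strictly concave, every $x$ has exactly one best split. Let $(a,y)$ and $(a',y')$ be the best splits of $x<x'$.

Suppose that $\varepsilon:=y-y'>0$. Then $a'-a>\varepsilon$, and $(a+\varepsilon,y')$ and $(a'-\varepsilon,y)$ are other splits of $x$ and $x'$. By concavity,
$$u(a+\varepsilon)+u(a'-\varepsilon)\ge u(a)+u(a').$$
So their total value is at least that of the two best splits, contrary to uniqueness. Hence $y\le y'$. The same exchange, using the concavity of $b$, gives $a\le a'$. The increments $y'-y$ and $a'-a$ are thus non-negative with sum $x'-x$. So $\phi$ and $c$ are non-decreasing and $1$-Lipschitz, and $Lv=u(c)+b(\phi)$ is continuous. Also $Lv(x',\theta)\ge u(a+x'-x)+b(y)>Lv(x,\theta)\ge0$. Finally,
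$$Lv\big(\tfrac{x+x'}2,\theta\big)\ge u\big(\tfrac{a+a'}2\big)+b\big(\tfrac{y+y'}2\big)\ge\tfrac12\big(Lv(x,\theta)+Lv(x',\theta)\big).$$
Hence $Lv$ is concave. Equality throughout requires that $a=a'$ and that $b$ be affine on $[y,y']$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We leave the two assertions of strict concavity to the end.\\

\noindent{\bf Part (a).} Put $C=(d+K)/(1-r)$. Lemma \ref{comp}(i) with $g=0$, together with (U2) and $w\ge1$, gives
$$L(Cw)\le u+rCw+K\le Cw.$$
So the functions $V_n:=L^n0\in\cC$ increase with $n$ to a non-decreasing concave function $V\le Cw$. By (R2), $\widehat V_n\uparrow\widehat V$. Interchanging the suprema over $y$ and $n$, we obtain $LV=\sup_nLV_n=V$.

By concavity, $V$ is continuous at every $x>0$. Let $V^+\in\cC$ be obtained from $V$ by replacing each $V(0,\theta)$ with $V(0+,\theta)$. Then $V\le V^+\le Cw$. For $x>0$ we have $V^+=LV\le LV^+$, and $V^+\le LV^+$ extends to $x=0$ because both sides are continuous. Lemma \ref{comp}(ii) gives $V^+\le V$. Thus $V=V^+\in\cB$.

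By Lemma \ref{comp}(ii) again, each of any two solutions in $\cB$ lies below the other. So $V$ is the only one.\\

\noindent{\bf Part (b).} A map $\phi\in\Phi$ satisfies $V=L_\phi V$ exactly when it attains the supremum in $LV$ everywhere. Apart from strict concavity, (b) is therefore Lemmas \ref{hat} and \ref{split} for $v=V$.\\

\noindent{\bf Part (c).} Let $\pi\in\Pi$, and view $V$ as a function of the last state of a history. Then $L_{\pi_k}V\le LV=V$ for every $k$, so
$$J_T(\cdot,\cdot,\pi)\le L_{\pi_1}\cdots L_{\pi_T}V\le V.$$
Hence $J(\cdot,\cdot,\pi)\le V$. Next, the functions $g_T:=L_{\phi^*}^T0$ satisfy $g_0=0$ and
\begin{equation}\label{rec}
g_{T+1}(x,\theta)=u(c^*(x,\theta))+\beta\rho_\theta\big(g_T(f(\theta,\phi^*(x,\theta),z),\theta')\big).
\end{equation}
By (b) and induction they are non-decreasing. So is their limit $g=J(\cdot,\cdot,\phi^*)\le V$, and $L_{\phi^*}g=g$ by (R2). Since $V=L_{\phi^*}V$, Lemma \ref{comp}(ii) gives $V\le g$. This proves (c).\\

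\noindent{\bf Strict concavity.} We claim that, for every $T\ge0$, $\theta\in\cS$ and $x\le x'$,
$$V(\cdot,\theta)\text{ affine on }[x,x']\quad\Longrightarrow\quad g_T(x,\theta)=g_T(x',\theta).$$
This is trivial for $T=0$. Assume it for $T$, and let $V(\cdot,\theta)$ be affine on $[x,x']$. Since $V=LV$, Lemmas \ref{split} and \ref{hat} show that $c^*(x,\theta)=c^*(x',\theta)$ and that, $P_\theta$-a.s., $V(\cdot,\theta')$ is affine between $f(\theta,\phi^*(x,\theta),z)$ and $f(\theta,\phi^*(x',\theta),z)$. The claim for $T+1$ now follows from \eqref{rec}.

Letting $T\to\infty$ and using (c), we find $V(x,\theta)=V(x',\theta)$ whenever $V(\cdot,\theta)$ is affine on $[x,x']$. But $V=LV$ is strictly increasing, so $x=x'$. Thus $V$ is strictly concave.

If $\widehat V(\cdot,\theta)$ is affine on $[y,y']$ with $y<y'$, Lemma \ref{hat} now yields $f(\theta,y,\cdot)=f(\theta,y',\cdot)$ $\nu$-a.s., so \eqref{N} fails. Conversely, if \eqref{N} fails for some $y<y'$, then $\widehat V(\cdot,\theta)$ is constant on $[y,y']$.
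\end{proof}

\begin{rmk}
The contraction estimate in \cite[Lemma 4.5]{grs} uses a bound on the integral of $\max_{\theta'}w$, whereas (F2) bounds only the maximum over $\theta'$ of the integrals. The proof of Lemma \ref{comp} treats one $\theta'$ at a time, so this point does not arise.
\end{rmk}

\section{Examples}

\noindent Nothing in this section is needed for the proof. In all three examples there is a single regime, which we drop from the notation. We take $u(a)=\sqrt a$, $w(x)=1+x$ and $d=1$.

\subsection{Saturated production}
Let $f(y,z)=\min(y,1)$. Then (U1), (U2), (F1) and (F2) hold with $\alpha=1$, but $\widehat V$ is constant on $[1,\infty)$. So the strict concavity of $\widehat V$ asserted in \cite[Theorem 4.1(b)]{grs} does not follow from these assumptions. Condition \eqref{N} holds whenever $f(\theta,\cdot,z)$ is strictly increasing for all $z$ in a set of positive probability. This covers the Cobb--Douglas model of \cite[Section 7]{grs}.

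\subsection{Storage}
Let $f(y,z)=y$, so that (F2) holds with $\alpha=1$. The function $v(x)=x$ belongs to $\cB$, and
$$Lv(x)=\beta x+\frac1{4\beta}\qquad\text{for }x\ge\frac1{4\beta^2}.$$
Thus $L$ need not map $\cB$ to strictly concave functions. The argument to that effect in \cite{bj,grs} leaves out the case of two incomes with the same optimal consumption. This is why we deduce the strict concavity of $V$ from part (c).

\subsection{Linear production with lognormal shocks}
Let $f(y,z)=yz$ and $\beta=0.9$, and let $\nu$ be the standard lognormal law. Then (F2$'$) holds with $\bar\alpha=1$ and $q=\frac12$, so Theorem \ref{main} applies. However, no weight $\tilde w$ satisfies both (U2) and (F2). To see this, note that
$$m:=\int\sqrt z\,\nu(dz)=e^{1/8}>\frac98>\frac1\beta.$$
By (U2), $\tilde w(x)\ge\kappa\sqrt x$ for all $x$ and some $\kappa>0$. By (F2) with $y=x$, any such bound remains true with $\kappa m/\alpha$ in place of $\kappa$. Since $m>\alpha$, iteration gives $\tilde w(1)=\infty$, which is absurd. Hence Theorem \ref{main} covers models outside the assumptions of \cite{bj,grs}.

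\section{Conclusion}

\noindent The unboundedness of the utility is handled by a single estimate, Lemma \ref{comp}(i). Because that estimate tolerates an additive constant, it asks only that moderate growth have probability bounded away from zero, and the upper tail of the shocks plays no role. In return, the argument does not give the geometric rate of value iteration which a contraction provides, although such a rate is not part of the theorem. We have not considered the Euler equation or the stationary distribution studied in \cite{grs}. It would be of interest to see how far their hypotheses can be weakened in the same way.

\end{document}
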